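# Exact minimax constants for integrated errors and specification tests in functional regression with a Gaussian covariate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the regression of a real response on a centred Gaussian element of a Hilbert space, from independent data, when the regression operator is bounded and Lipschitz. Under a decay condition on the covariance eigenvalues, which covers polynomial and exponential decay, we find the exact asymptotic value of the minimax integrated squared error. For Brownian motion and Lipschitz constant $L$ it is about $1.205\,L^2(\log n)^{-3}$. For other $\mathbb L^q$ errors we give an explicit lower bound. For polynomially decaying eigenvalues, the exact constant is attained without knowledge of the covariance. In that case we also find the exact detection boundary for testing a model of polynomial entropy, when the covariance is known and the error law is restricted only by a bound on its conditional variance.

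**Résumé**

**Constantes minimax exactes en régression fonctionnelle à covariable gaussienne.** Pour des données indépendantes et un opérateur de régression lipschitzien borné, on donne un équivalent du risque quadratique intégré minimax, sous une condition de décroissance des valeurs propres. Lorsque cette décroissance est polynomiale, on obtient aussi un estimateur adaptatif. On détermine alors le seuil exact des tests de spécification d'un modèle d'entropie polynomiale, la covariance étant connue et les erreurs étant de loi inconnue et de variance conditionnelle bornée.

## 1. Introduction

Consider the model $Y=r(X)+\epsilon$, where $Y$ is real and $X$ has law $\mu$ on a separable Hilbert space $H$. From $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$ one builds an estimator $\tilde r$, whose integrated error is
$$\mathbb E\int|\tilde r(x)-r(x)|^q\,\mu(dx).$$

Delsol [5] obtained explicit constants for the pointwise $\mathbb L^q$ errors of the kernel estimator, and proposed integrated errors and specification tests as the next questions. We take up both for Gaussian $X$ and Lipschitz $r$, and ask for the constants of the best possible procedures.

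Pointwise rates in this setting are logarithmic for the usual processes [12]. For integrated errors, Adcock, Griebel and Maier [1] embedded Lipschitz maps in a Gaussian Sobolev ellipsoid. Adcock, Maier and Parhi [2] gave upper and lower bounds for the minimax risk, and Liu [11] obtained sharp orders for product designs. Kernel specification tests were built in [6]. Exact constants are classical for ellipsoids, both in estimation [13] and in testing [9]. To our knowledge, none was available for the integrated error or for testing over a Lipschitz class of functionals.

The constant found here is not that of the Sobolev ellipsoid, which is about three times larger for Brownian motion. The reason is that most directions of the ellipsoid live on atypical curves, where a Lipschitz function cannot concentrate. We count the remaining directions exactly on the exponential scale, and show that Lipschitz functions fill them.

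## 2. Notation and main assumptions

We write $X=\sum_j\sqrt{\lambda_j}\,\xi_je_j$, where $(e_j)$ is an orthonormal basis, $\lambda_1\ge\lambda_2\ge\dots>0$, and the $\xi_j$ are independent with standard normal law $\gamma$. The norm of $\mathbb L^q(\mu)$ is $\|\cdot\|_q$, and $W$ is a standard normal variable. The assumption on the design is
$$\exists\,\alpha_0>1,\ \exists\, C_0,\ \forall i\le j,\qquad \lambda_j\le C_0(i/j)^{\alpha_0}\lambda_i. \tag{1}$$
It holds for exponentially decaying eigenvalues, and also when
$$\lambda_j\sim c_0j^{-\alpha},\qquad c_0>0,\quad \alpha>1. \tag{2}$$
Brownian motion in $\mathbb L^2[0,1]$ satisfies (2) with $\alpha=2$ and $c_0=\pi^{-2}$.

For fixed $L,\sigma>0$, the assumptions on the model are
$$r\in\mathcal F_L:=\{r:\ |r|\le1,\ |r(x)-r(x')|\le L\|x-x'\|\ \text{for all }x,x'\}, \tag{3}$$
$$\mathbb E[\epsilon\mid X]=0,\qquad \mathbb E[\epsilon^2\mid X]\le\sigma^2 . \tag{4}$$

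For $t>0$ put $b_j=t/\lambda_j$, and let $u_j>0$ solve
$$u_j\tanh(u_j/2)=b_j .$$
Set
$$a_j=\frac1{4\sinh^2(u_j/2)},\qquad v_j=a_jb_j=\frac{u_j}{2\sinh u_j},\qquad s(u)=\frac u{e^u-1}-\log(1-e^{-u}).$$
The results involve the three functions
$$N(t)=\sum_jv_j,\qquad T(t)=\frac{N(t)}t=\sum_j\frac{a_j}{\lambda_j},\qquad S(t)=\sum_js(u_j).$$
They play the roles of an effective dimension, a squared frequency and an entropy. Each is continuous and decreases strictly from $\infty$ to $0$. We may therefore define $t_n$ and $\rho_n$ by
$$T(t_n)\,e^{S(t_n)}=n,\qquad \rho_n=T(t_n)^{-1/2}. \tag{5}$$

## 3. Asymptotic expression of the minimax integrated error

Let
$$\mathcal R_{n,q}=\inf_{\tilde r}\,\sup\big(\mathbb E\|\tilde r-r\|_q^q\big)^{1/q},$$
where the supremum is over all models satisfying (3) and (4). Let
$$d_m=\inf_{\dim V\le m}\ \sup_{f\ 1\text{-Lipschitz}}\ \inf_{g\in V}\|f-g\|_2$$
be the Kolmogorov width of the Lipschitz ball in $\mathbb L^2(\mu)$.

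**Theorem 3.1.** *Assume* (1).

(i) *One has $\mathcal R_{n,2}\sim L\rho_n$. This value is attained by a linear projection estimator which depends only on $n$ and $\mu$.*

(ii) *For every $q\ge1$,*
$$\liminf_{n\to\infty}\frac{\mathcal R_{n,q}}{L\rho_n}\ge(\mathbb E|W|^q)^{1/q}.$$
*This holds even if the errors are known to be $\mathcal N(0,\sigma^2)$ and independent of $X$.*

(iii) *As $m\to\infty$, $d_m^2\sim1/T(t)$, where $t$ solves $S(t)=\log m$.*

**Remark.** The limit does not depend on $\sigma$. For $1\le q<2$, parts (i) and (ii) place $\mathcal R_{n,q}/(L\rho_n)$ asymptotically between $(\mathbb E|W|^q)^{1/q}\ge\sqrt{2/\pi}$ and $1$. We do not determine the constant for $q\ne2$.

## 4. Explicit constants and adaptive estimation

**Corollary 4.1.** *Under* (2),
$$\rho_n^2\sim\frac{(\alpha+1)\,c_0\,J_\alpha^{\alpha}}{(\log n)^{\alpha+1}},\qquad J_\alpha=\int_0^\infty\big(u\tanh(u/2)\big)^{1/\alpha}\frac{u\,du}{4\sinh^2(u/2)}, \tag{6}$$
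*and $d_n\sim\rho_n$. If instead $\lambda_j=e^{-\beta j}$ with $\beta>0$, then*
$$\rho_n^2\sim\tfrac12\,e^{2+3\beta/2}\sqrt{\beta/\log n}\ \exp\big(-2\sqrt{\beta\log n}\big).$$

**Remark.** Under (2), the squared widths of the ellipsoid $\{\int\|\nabla f\|^2d\mu\le1\}$ are given by (6) with the factor $\tanh(u/2)$ deleted. This replaces $J_\alpha$ by the larger number $\Gamma(2+1/\alpha)\zeta(1+1/\alpha)$. To see it, apply Kohlbecker's Tauberian theorem [4, §4.12] to $\prod_j(1-e^{-t/\lambda_j})^{-1}$.

For Brownian motion, numerical integration gives $J_2\approx1.991$. The constant in (6) is then about $1.205$, against $3.666$ for the ellipsoid.

**Theorem 4.2.** *There is a sequence of estimators $\tilde r_n$, depending on none of $\mu$, $L$, $\sigma$, with the following property. For every centred Gaussian $\mu$ satisfying* (2) *and all $L,\sigma>0$,*
$$\sup\mathbb E\|\tilde r_n-r\|_2^2\sim L^2\rho_n^2,$$
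*where the supremum is over all models satisfying* (3) *and* (4).

## 5. Specification tests

Let $\mathcal M$ be a set of functions bounded by $1$ such that, for some $C,p>0$,
$$0\in\mathcal M,\qquad \mathcal M\text{ has a $z$-net in $\mathbb L^2(\mu)$ of size at most }\exp(Cz^{-p})\text{ for all }z\in(0,1). \tag{7}$$
Under (2), examples are the no-effect model and the single-index models $\psi(\langle b,x\rangle)$ with $\|b\|\le1$, $|\psi|\le1$ and $\psi$ $L$-Lipschitz.

For $\tau>0$ we test
$$r\in\mathcal M\qquad\text{against}\qquad r\in\mathcal F_L,\quad \inf_{g\in\mathcal M}\|r-g\|_2\ge\tau\,2^{-(\alpha+1)/2}L\rho_n .$$
The design $\mu$ is known. Under both hypotheses, the error law is arbitrary subject to (4). Let $\mathcal E_n(\tau)$ be the infimum over all tests of the sum of the two maximal error probabilities.

**Theorem 5.1.** *Under* (2) *and* (7), $\mathcal E_n(\tau)\to0$ *if $\tau>1$, and $\mathcal E_n(\tau)\to1$ if $\tau<1$.*

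Testing thus has the same rate as estimation, unlike in finite dimension [9]. It gains exactly the factor $2^{\alpha+1}$ in squared distance, which is $8$ for Brownian motion.

## 6. Proofs

The constants $c,C>0$ do not depend on $t$ or $n$. Limits in $t$ are taken as $t\to0$, and we write $N,T,S$ for the values at $t$. We put $D=\#\{j:\lambda_j\ge1/T\}$.

### 6.1. Preliminaries

We use the inequalities of Anderson, Sudakov–Fernique and Borell (see [3]), and the following three facts.

- **Quantization** [8, §6]. For each integer $l\ge1$ there is a map $Q_l$ with at most $l$ values such that $\mathbb E|W-Q_l(W)|^4\le Cl^{-4}$. We take $Q_1=0$.
- **Transport** [16]. Any law $\nu$ on $\mathbb R^{\mathbb N}$ has a coupling $(Z,Z^*)$ with $\gamma^{\mathbb N}$ such that $\mathbb E\sum_i(Z_i-Z_i^*)^2\le2\,\mathrm{KL}(\nu\,|\,\gamma^{\mathbb N})$.
- **Total variation** [7]. Centred Gaussian laws with positive definite covariances $\Sigma_0,\Sigma_1$ are at distance at most $\frac32\|\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}\|_{HS}$.

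**Lemma 6.1.** *Under* (1), $N\to\infty$ *and $D\to\infty$. For small $t$,*
$$\sum_j\min(1,b_j^{-1})\le CN,\quad\ \sum_ju_j^2a_j\le CN,\quad\ D\le CN^2,\quad\ \sum_{j>D}\big(s(u_j)+v_j\big)\le \frac CN. \tag{8}$$
*If $T(t')=(1+\delta)T(t)$ with $0<\delta\le1$, then*
$$N(t)\le N(t')\le2N(t),\qquad S(t')\ge S(t)+\delta N(t)/2. \tag{9}$$

*Proof.* Let $\nu=\#\{j:b_j\le1\}$, which tends to infinity. If $b_j\le1$, then $u_j\le2$ and $v_j\ge1/4$. Hence $N\ge\nu/4$, and $N,T,D$ tend to infinity.

For $j>\nu$, (1) gives $b_j^{-1}\le C_0((\nu+1)/j)^{\alpha_0}$. This proves the first bound in (8). The other three follow from it and from $u_j\ge b_j$:

- for all $j$, $u_j^2a_j\le C\min(1,b_j^{-1})$;
- for $j\le D$, $b_j\le N$;
- for $j>D$, $b_j>N$ and $s(u_j)+v_j\le Cb_j^{-3}$.

In (9) we have $t'<t$, so $N(t)\le N(t')=t'T(t')\le2N(t)$. It follows that $t'=N(t')/T(t')\ge t/2$. As functions of $u$, the quantities $a,b,s$ satisfy $s'=-ua$ and $a'=-a\coth(u/2)$, so that
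$$ds=b\,da. \tag{10}$$
Integrating and summing over $j$ gives $S(t')-S(t)\ge t'\,(T(t')-T(t))\ge\delta N(t)/2$. ∎

Let $h_i$, $i\ge0$, be the orthonormal Hermite polynomials of $\mathbb L^2(\gamma)$, and define $M_zh_i=e^{-zi}h_i$. The next lemma is a form of Mehler's formula. Part (a) is standard, see [14, §4.3].

**Lemma 6.2.** (a) *Let $a=1/(4\sinh^2(u/2))$ and $\theta=\sqrt{\coth(u/2)}$. On $\mathbb L^2(\gamma)$, the kernel $e^{-a(x-y)^2/2}$ has eigenvalues $(1-e^{-u})e^{-ui}$ and orthonormal eigenfunctions*
$$\varphi_i(x)=\theta^{1/2}e^{-(\theta^2-1)x^2/4}h_i(\theta x).$$
*Moreover, $\|(\sum c_i\varphi_i)'\|_2^2\le\theta^2\sum(i+1)c_i^2$.*

(b) *For $z>0$ and $w\ge0$, the operator $e^{-wx^2/2}M_ze^{-wx^2/2}$ has eigenvalues $e^{z/2}e^{-\omega(i+1/2)}$, where $\omega>0$ and $\cosh\omega=\cosh z+2w\sinh z$.*

*Proof.* By Mehler's formula, the kernel
$$\exp\{-B\cosh(\omega)(x^2+y^2)+2Bxy\}$$
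on $\mathbb L^2(dx)$ has eigenvalues $\sqrt{\pi/B}\,e^{-\omega(i+1/2)}$. Its eigenfunctions are the Hermite functions with Gaussian factor $e^{-B\sinh(\omega)x^2}$.

Conjugate each operator of the lemma by the square root of the normal density. In (a) one obtains this kernel with $B=a/2$, $\omega=u$ and prefactor $(2\pi)^{-1/2}$. In (b) one obtains it with $B=1/(4\sinh z)$, $B\cosh\omega=\frac14\coth z+\frac w2$ and prefactor $(2\pi(1-e^{-2z}))^{-1/2}$.

The derivative bound follows from
$$\varphi_i'=\tfrac12(\theta+\theta^{-1})\sqrt i\,\varphi_{i-1}-\tfrac12(\theta-\theta^{-1})\sqrt{i+1}\,\varphi_{i+1}.\qquad∎$$

### 6.2. An approximating subspace

We limit both the frequency and the position of a function and count the large singular values, in the manner of Landau and Pollak [10]. The count uses a Trotter product.

**Proposition 6.3.** *Under* (1), *for small $t$ there is a subspace $V_t\subset\mathbb L^2(\mu)$ such that*
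$$\log\dim V_t\le S+CN^{3/4},\qquad \sup_{f\ 1\text{-Lipschitz}}\operatorname{dist}(f,V_t)^2\le\frac{1+CN^{-2}}T .$$

*Proof. Step 1: frequency.* Let $\Lambda$ be the operator with eigenfunctions $\prod_jh_{i_j}(\xi_j)$ and eigenvalues $\sum_ji_j/\lambda_j$. A $1$-Lipschitz $f$ satisfies $\|\Lambda^{1/2}f\|_2\le1$, as in [1]. Indeed, its conditional expectation $f_l$ given $\xi_1,\dots,\xi_l$ is $1$-Lipschitz, and $h_i'=\sqrt i\,h_{i-1}$ gives
$$\|\Lambda^{1/2}f_l\|_2^2=\int\|\nabla f_l\|^2d\mu\le1.$$
It remains to let $l\to\infty$.

Let $P$ be the spectral projection on $\{\Lambda\le T\}$. Then $\|f-Pf\|_2^2\le1/T$, and the range of $P$ involves only $\xi_1,\dots,\xi_D$.

*Step 2: position.* Let
$$A=\Big\{\sum_{j\le D}v_j\xi_j^2\le N+N^{3/4}\Big\}.$$
Since $v_j\le1/2$, Bernstein's inequality gives $\mu(A^c)\le e^{-c\sqrt N}$. We bound the singular values $\varsigma_i$ of the operator $P1_A$. For this we may work in $\mathbb L^2(\gamma^D)$, since $P1_A$ vanishes on its orthogonal complement.

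Take $k=\lceil\sqrt N\rceil$ and define $w_j>0$ by
$$\cosh(u_j/k)=\cosh(b_j/k)+2w_j\sinh(b_j/k).$$
Write $\operatorname{shc}y=\sinh(y)/y$. Since $v_j=(u_j^2-b_j^2)/(4b_j)$,
$$kw_j=v_j\,\frac{\operatorname{shc}\frac{u_j+b_j}{2k}\ \operatorname{shc}\frac{u_j-b_j}{2k}}{\operatorname{shc}\frac{b_j}k}\le e^{1/k}v_j .$$
The inequality holds because $\log\operatorname{shc}$ is $1$-Lipschitz and $0\le u_j-b_j=2u_j/(e^{u_j}+1)\le1$.

Put $U=\sum_{j\le D}w_j\xi_j^2$ and $K=e^{-t\Lambda/(2k)}e^{-U/2}$. Then $K^*K$ is a tensor product of the operators of Lemma 6.2(b), with $z=b_j/k$ and $\omega=u_j/k$. Therefore
$$\operatorname{tr}(K^*K)^k=\prod_{j\le D}\frac{e^{b_j/2}}{2\sinh(u_j/2)}=\exp\sum_{j\le D}\big(s(u_j)-2v_j\big)=e^{S-2N+o(1)}.$$
Here we used $s(u)=\frac u2\coth\frac u2-\log(2\sinh\frac u2)$ and (8).

Now write
$$P1_A=\big(Pe^{t\Lambda/(2k)}\big)\,K\,\big(e^{U/2}1_A\big).$$
The first factor has norm at most $e^{N/(2k)}$. The last has norm at most $\exp\{e^{1/k}(N+N^{3/4})/(2k)\}$. Hence
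$$\sum_i\varsigma_i^{2k}\le e^{S+CN^{3/4}}.$$
Since $k\log N=o(N^{3/4})$, at most $e^{S+C'N^{3/4}}$ singular values exceed $N^{-2}$. Let $V'$ be the span of the corresponding left singular vectors.

*Step 3: a coarse approximation.* Let $l_j=\lfloor e^{s(u_j)}\rfloor$ and $Q(X)=\sum_j\sqrt{\lambda_j}\,Q_{l_j}(\xi_j)e_j$. This map takes at most $e^S$ values.

We have $l_j\ge\frac12\max(1,1/u_j)$, and $u_j^2\le Cb_j$ when $b_j\le1$. Thus $\lambda_jl_j^{-2}\le Ct\min(1,b_j^{-1})$. Minkowski's inequality and (8) give
$$\big(\mathbb E\|X-Q(X)\|^4\big)^{1/2}\le CtN=CN^2/T.$$
So $g=f-f\circ Q$ satisfies $\|g\|_4\le CN/\sqrt T$ for every $1$-Lipschitz $f$.

Let $V_t$ be spanned by $V'$ and all functions $P(\psi\circ Q)$. Its dimension is as claimed. From
$$Pf=P(f\circ Q)+P1_Ag+P1_{A^c}g$$
we obtain
$$\operatorname{dist}(Pf,V_t)\le N^{-2}\|g\|_2+\mu(A^c)^{1/4}\|g\|_4\le\frac C{N\sqrt T}.$$
Since $f-Pf$ is orthogonal to the range of $P$, which contains $V_t$, the result follows. ∎

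### 6.3. A least favourable prior

Let $G$ be the centred Gaussian field on $H$ with covariance
$$\exp\Big\{-\frac12\sum_{j\le D}a_j\big(\xi_j(x)-\xi_j(x')\big)^2\Big\}.$$
By Lemma 6.2(a), $G=\sum_{i\in\mathbb N^D}\sqrt{\kappa_i}\,Z_i\Phi_i$. Here the $Z_i$ are independent standard normal, the $\Phi_i$ are orthonormal products of the functions $\varphi$, and
$$\kappa_i=\prod_{j\le D}(1-e^{-u_j})e^{-u_ji_j}.$$

The $\kappa_i$ form a probability distribution on $\mathbb N^D$. Under it, $-\log\kappa_i$ has mean $S+o(1)$ and variance $\sum_{j\le D}u_j^2a_j\le CN$. Define
$$\kappa=e^{-S+N^{3/4}},\qquad G_0=\sum_{\kappa_i\le\kappa}\sqrt{\kappa_i}\,Z_i\Phi_i .$$
Chebyshev's inequality gives
$$\mathbb E\|G-G_0\|_2^2\le CN^{-1/2}. \tag{11}$$

From now on, derivatives are taken in the coordinates $y_j=\sqrt T\langle x,e_j\rangle$, $j\le D$. In these coordinates, $G$ is smooth and stationary. Its spectral measure is the law of $\Omega\sim\mathcal N(0,\operatorname{diag}(v_j/N))$. This covariance matrix has trace at most $1$ and norm at most $1/(2N)$.

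Fix $\delta\in(0,1)$ and choose $M\ge1$ with $\mathbb E(|W|-M)_+^2\le\delta^2$. Let $[\,\cdot\,]_M$ denote truncation to $[-M,M]$. Let $\chi$ equal $1$ on $[0,1+\delta]$, vanish on $[1+2\delta,\infty)$, and be linear in between. For $(g,p)\in\mathbb R\times\mathbb R^D$ put
$$\Psi_0(g,p)=[g]_M\,\chi(|p|),\qquad \Psi(g,p)=\mathbb E\,\Psi_0\big((g,p)+\mathbf W/D\big),$$
where $\mathbf W$ is standard normal in $\mathbb R^{1+D}$. Finally, let $\mathbf J(x)=(G_0(x),\nabla G_0(x))$.

**Proposition 6.4.** *Under* (1), *for small $t$ there is a random $1$-Lipschitz function $f$ on $H$, determined by $(Z_i)$, such that $|f|\le M/\sqrt T$ and*
$$\sup_x\,\mathbb P\Big(f(x)\ne\frac{\Psi(\mathbf J(x))}{(1+4\delta)\sqrt T}\Big)\le2e^{-cN^2}, \tag{12}$$
$$\limsup_{t\to0}\ \mathbb E\|\sqrt Tf-G_0\|_2^2\le25\delta^2. \tag{13}$$
*The constant $c$ depends on $\delta$.*

*Proof.* Call $y_0\in\mathbb R^D$ *good* if $\|\nabla^2G_0\|_{op}<\delta^2/M$ on the closed ball of radius $2M$ around $y_0$. We first show that each point is good with high probability.

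For $y$ in this ball and $|e|=1$, let $\zeta(y,e)=\partial_e^2G(y)$. The spectral representation gives $\operatorname{Var}\zeta(y,e)\le3/(4N^2)$. Together with Hölder's inequality, it also gives
$$\begin{aligned}\mathbb E|\zeta(y,e)-\zeta(y',e')|^2&\le2\,\mathbb E\big[\langle\Omega,e-e'\rangle^2\langle\Omega,e+e'\rangle^2\big]+2\,\mathbb E\big[\langle\Omega,e'\rangle^4\langle\Omega,y-y'\rangle^2\big]\\&\le\frac CN\big(\mathbb E\langle\Omega,e-e'\rangle^2+\mathbb E\langle\Omega,y-y'\rangle^2\big).\end{aligned}$$
Compare $\zeta$ with $\sqrt{C/N}\,(\langle\Omega,e\rangle+\langle\Omega',y-y_0\rangle)$, where $\Omega'$ is an independent copy of $\Omega$. The Sudakov–Fernique inequality yields $\mathbb E\sup\zeta\le CM/\sqrt N$. Borell's inequality then yields
$$\mathbb P\big(\sup|\zeta|\ge\delta^2/M\big)\le2e^{-cN^2}.$$
The fields $G_0$ and $G-G_0$ are independent, so Anderson's inequality transfers this bound to $G_0$. Each point is therefore good with probability at least $1-2e^{-cN^2}$.

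Let $F=\Psi\circ\mathbf J$. From the definition of $\Psi$,
$$|p|\,|\partial_g\Psi(g,p)|\le1+2\delta+D^{-1/2},\qquad|\nabla_p\Psi|\le M/\delta .$$
For small $t$ it follows that $|\nabla F|\le1+4\delta$ on the ball around any good point. Also $|F|\le M$. Treating separately pairs of points at distance at most $2M$ and more than $2M$, we see that $F$ is $(1+4\delta)$-Lipschitz on the open set of good points.

Consider the truncated McShane extension
$$\bar F(y)=\Big[\inf_{y'\in\mathbb Q^D\text{ good}}\big\{F(y')+(1+4\delta)|y-y'|\big\}\Big]_M .$$
It is jointly measurable, $(1+4\delta)$-Lipschitz, and equal to $F$ at good points. Then $f=\bar F/((1+4\delta)\sqrt T)$ is $1$-Lipschitz on $H$ and satisfies (12).

It remains to prove (13). The variable $|\nabla G(x)|^2$ has mean at most $1$ and variance at most $1/N$. By Anderson's inequality, $\mathbb P(|\nabla G_0(x)|>1+\delta)\to0$ uniformly in $x$. Moreover $\sup|\Psi-\Psi_0|\to0$. Hence $\mathbb E\|\bar F-[G_0]_M\|_2^2\to0$.

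Since $\operatorname{Var}G_0(x)\le1$, truncation changes $G_0$ by at most $\delta$ in root mean square. Division by $1+4\delta$ adds at most $4\delta$. This gives (13). ∎

### 6.4. Proof of Theorem 3.1

*Upper bound in* (i). Let $\delta_n=N(t_n)^{-1/8}$ and choose $t$ with $(1+\delta_n)T(t)=T(t_n)$. By (9) and Proposition 6.3,
$$\dim V_t=o\big(e^{S(t_n)}\big)=o(n\rho_n^2).$$
For an orthonormal basis $(\psi_l)$ of $V_t$, put
$$\tilde r=\sum_l\Big(\frac1n\sum_{i=1}^nY_i\psi_l(X_i)\Big)\psi_l .$$
Since $\mathbb E[Y^2\mid X]\le1+\sigma^2$,
$$\mathbb E\|\tilde r-r\|_2^2\le\operatorname{dist}(r,V_t)^2+(1+\sigma^2)\frac{\dim V_t}n\le(1+o(1))L^2\rho_n^2 .$$
The lower bound in (i) is the case $q=2$ of (ii).

*Proof of* (ii). Fix $\delta\in(0,1)$ and choose $t$ with $T=(1+\delta)T(t_n)$. By (5) and (9), $n\kappa/T\to0$. Draw $r=Lf$ from Proposition 6.4, so that $r\in\mathcal F_L$ for large $n$, and take Gaussian errors.

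The mutual information $I$ between $Z=(Z_i)$ and the data is at most the mean Kullback–Leibler divergence from the model $r=0$. Thus
$$I\le \frac{nL^2M^2}{2\sigma^2T}.$$
Apply the transport inequality to the posterior law of $Z$. We obtain a standard normal sequence $Z^*$, independent of the data, with $\mathbb E\sum_i(Z_i-Z_i^*)^2\le2I$. Build $G^*$ and $G_0^*$ from $Z^*$. Then $\mathbb E\|G_0-G_0^*\|_2^2\le2\kappa I\to0$. By (11) and (13),
$$\limsup\mathbb E\|\sqrt Tf-G^*\|_2^2\le25\delta^2 .$$

For $R>0$, the function $\ell(z)=\min(|z|,R)^q$ is $qR^{q-1}$-Lipschitz. Each $G^*(x)$ is standard normal and independent of the data. Using Anderson's inequality in the second line, we get, uniformly over estimators,
$$\begin{aligned}\Big(\frac{\sqrt T}L\Big)^q\,\mathbb E\|\tilde r-r\|_q^q&\ge\mathbb E\int\ell\big(\sqrt T\,\tilde r/L-G^*\big)\,d\mu-5\delta qR^{q-1}-o(1)\\&\ge\mathbb E\,\ell(W)-5\delta qR^{q-1}-o(1).\end{aligned}$$
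The maximal risk is at least this Bayes risk. Let $n\to\infty$, then $\delta\to0$, then $R\to\infty$.

*Proof of* (iii). Let $S(t_0)=\log m$ and fix $\delta\in(0,1)$. If $(1+\delta)T(t)=T(t_0)$, then (9) gives $\dim V_t\le m$ for large $m$. Hence $d_m^2T(t_0)\le1+\delta+o(1)$.

If instead $T(t)=(1+\delta)T(t_0)$, then $m\kappa\to0$. Every subspace $V$ of dimension at most $m$ satisfies
$$\mathbb E\operatorname{dist}(G_0,V)^2\ge\mathbb E\|G_0\|_2^2-m\kappa\to1 .$$
By (13), $d_m\sqrt{T(t)}\ge1-5\delta-o(1)$. Let $\delta\to0$. ∎

### 6.5. Proof of Corollary 4.1

Assume (2), and write $b(u)=u\tanh(u/2)$. The number of indices $j$ with $u_j\le u$ is equivalent to $(c_0b(u)/t)^{1/\alpha}$. It is also bounded by a constant times this quantity. Dominated convergence gives
$$S\sim(c_0/t)^{1/\alpha}\int b^{1/\alpha}(-ds)=(c_0/t)^{1/\alpha}J_\alpha,\qquad N\sim(c_0/t)^{1/\alpha}\int b^{1/\alpha}(-dv).$$
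By (10), $-dv=-ds-a\,db$. Integration by parts gives $\int ab^{1/\alpha}db=\frac\alpha{\alpha+1}J_\alpha$. Hence $N\sim S/(\alpha+1)$, and
$$\frac1T=\frac tN\sim(\alpha+1)\,c_0J_\alpha^\alpha\,S^{-\alpha-1}. \tag{14}$$
In particular $\log T=o(S)$, so $S(t_n)\sim\log n$. This proves (6), and Theorem 3.1(iii) gives $d_n\sim\rho_n$.

Now let $\lambda_j=e^{-\beta j}$ and write $t=e^{-\beta\nu}$. As $b\to0$, we have $s=1-\frac12\log(2b)+O(b)$ and $v=\frac12+O(b)$. Summation gives $N=\nu/2+O(1)$ and
$$S+\log T=\frac{\beta\nu^2}4+\Big(1-\frac{\log2}2+\frac{3\beta}4\Big)\nu+O(\log\nu).$$
At $t=t_n$ this yields $\beta\nu=2\sqrt{\beta\log n}-2+\log2-3\beta/2+o(1)$. The result follows from $\rho_n^2\sim2e^{-\beta\nu}/\nu$. ∎

### 6.6. Proof of Theorem 4.2

We use least squares on a net built from an estimated design. Split the sample in halves. Let $\hat\mu$ be the centred Gaussian law whose covariance is the empirical second moment of the first half. Let $\Delta$ be the quadratic Wasserstein distance between $\mu$ and $\hat\mu$.

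We claim that $\mathbb E\Delta^2=O(n^{-c})$. Project both laws on the first $k=\lfloor n^{1/4}\rfloor$ eigenvectors. Each projection costs at most $\sum_{j>k}\lambda_j$ in expected squared distance. If $\Sigma_k$ and $\hat\Sigma_k$ are the projected covariances, the squared distance between the projected laws is at most
$$\|\hat\Sigma_k^{1/2}-\Sigma_k^{1/2}\|_{HS}^2\le k\,\|\hat\Sigma_k-\Sigma_k\|_{op}.$$
This has expectation $O(k/\sqrt n)$, which proves the claim.

Let $m=\lfloor ne^{-\sqrt{\log n}}\rfloor$ and $m'=\lfloor m/(2\log n)\rfloor$. By Theorem 3.1(iii) and (14), $d_{m'}\sim\rho_n$. Cover the unit ball of a nearly optimal subspace by $(3n)^{m'}\le e^m$ balls of radius $1/n$. Project their centres on the closed convex set $\mathcal F_l\subset\mathbb L^2(\mu)$. This does not increase their distances to points of $\mathcal F_l$. Thus $\mathcal F_l$ has a subset of size at most $e^m$ with covering radius at most $(1+o(1))\,l\rho_n+1/n$.

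For each $l\in\{i/\lceil\log n\rceil:1\le i\le\lceil\log n\rceil^2\}$, choose a subset of $\mathcal F_l$ of size at most $e^m$ whose covering radius in $\mathbb L^2(\hat\mu)$ is within $1/n$ of the best possible. The choice can be made measurably from a countable dense set, since $\mathcal F_l$ is compact and metrizable for pointwise convergence. Let $\mathcal G$ be the union of these subsets.

The distances between two elements of $\mathcal F_l$ in $\mathbb L^2(\mu)$ and in $\mathbb L^2(\hat\mu)$ differ by at most $2l\Delta$. Taking the smallest grid value $l\ge L$, we get
$$\sup_{r\in\mathcal F_L}\ \min_{g\in\mathcal G}\|r-g\|_2\le(1+o(1))L\rho_n+C\Delta .$$

Let $\tilde r_n$ minimize over $\mathcal G$ the mean of $g(X_i)^2-2Y_ig(X_i)$ on the second half. By symmetrization and Hoeffding's bound applied conditionally on the data, the maximal deviation of this criterion from its mean has expectation at most $C\sqrt{m/n}$. This is $o(\rho_n^2)$. Hence
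$$\mathbb E\|\tilde r_n-r\|_2^2\le(1+o(1))L^2\rho_n^2$$
uniformly under (3) and (4). Theorem 3.1 gives the reverse inequality for the supremum. ∎

### 6.7. Proof of Theorem 5.1

Let $\mathcal G\subset\mathcal M$ be a $(\rho_n/\log n)$-net with $\log|\mathcal G|\le(\log n)^C$.

*The case $\tau>1$.* Choose $\delta\in(0,1)$ and $\eta>0$ such that
$$L^2\big(\tau^22^{-\alpha-1}-(2-\delta)^{-\alpha-1}\big)\ge3\eta .$$
Choose $t$ with $S=(2-\delta)\log n$. Then $\dim V_t\le n^{2-\delta+o(1)}$, and $1/T\sim(2-\delta)^{-\alpha-1}\rho_n^2$ by (14).

Let $\hat g$ be the least squares estimator over $\mathcal G$ on the first half of the sample. As in §6.6, $\mathbb E\|\hat g-r\|_2^2=o(\rho_n^2)$ uniformly under the null hypothesis.

Let $\Pi$ be the orthogonal projection on $V_t+\mathbb R\hat g$, with kernel $\Pi(x,x')$. Let $U_n$ be the average, over pairs $i\ne i'$ of the second half, of
$$\big(Y_i-\hat g(X_i)\big)\big(Y_{i'}-\hat g(X_{i'})\big)\,\Pi(X_i,X_{i'}).$$
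Given the first half, $U_n$ has mean $\|\Pi(r-\hat g)\|_2^2$. By Hoeffding's variance formula and (4), its conditional variance is at most
$$C\big(n^{-1}+n^{-2}\dim V_t\big)=o(\rho_n^4).$$
Under the null hypothesis, the conditional mean is $o(\rho_n^2)$ in probability. Under the alternative, for large $n$, it is at least
$$\|r-\hat g\|_2^2-\operatorname{dist}(r,V_t)^2\ge2\eta\rho_n^2 .$$
The test which rejects when $U_n>\eta\rho_n^2$ therefore has vanishing maximal errors.

*The case $\tau<1$.* Take any $\delta\in(0,1)$ so small that
$$(1-\sqrt\delta)(2+\delta)^{-(\alpha+1)/2}>\tau\,2^{-(\alpha+1)/2}.$$
Choose $t$ with $S=(2+\delta)\log n$. Then $\kappa=n^{-2-\delta+o(1)}$ and $N\asymp\log n$. Both $D$ and $1/t$ are bounded by powers of $\log n$.

Draw $r=Lf$ from Proposition 6.4. Let $Y\in\{-\sigma,\sigma\}$ have conditional mean $r(X)$. This is possible for large $n$, and (4) holds. We compare this mixture with the null model in which $Y/\sigma$ is a fair sign independent of $X$.

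*The prior lies mostly in the alternative.* The variable $\|G_0\|_2^2$ has mean tending to $1$ and variance at most $2\kappa$. Also
$$\mathbb E\max_{0\ne g\in\mathcal G}\frac{\langle G_0,g\rangle^2}{\|g\|_2^2}\le C\kappa\log(2|\mathcal G|)\to0 .$$
Hence $G_0$ is at distance at least $1-o_{\mathbb P}(1)$ from $(\sqrt T/L)\mathcal M$. By (13) and Markov's inequality, $\|\sqrt Tf-G_0\|_2\le\sqrt\delta$ with probability at least $1-25\delta-o(1)$. By (14), $r$ then belongs to the alternative with probability at least $1-25\delta-o(1)$.

*The mixture is close to the null model.* Since $ne^{-cN^2}\to0$, (12) allows us to replace every $r(X_i)$ by $c_n\Psi(\mathbf J(X_i))$, where $c_n=L/((1+4\delta)\sqrt T)$. This costs $o(1)$ in total variation.

By the definition of $\Psi$, the responses can then be generated in two stages. First form $\mathbf J(X_i)+\mathbf W_i/D$, with independent standard normal vectors $\mathbf W_i$. Then draw the $Y_i$ independently, with means $c_n\Psi_0(\mathbf J(X_i)+\mathbf W_i/D)$.

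Given the design, the first stage is a centred Gaussian vector with covariance $\Gamma+D^{-2}I$, where $\Gamma$ is the covariance of $(\mathbf J(X_i))_{i\le n}$. Let $\Gamma_0$ be the block diagonal part of $\Gamma$. If $\Gamma$ is replaced by $\Gamma_0$, the $n$ blocks become independent and symmetric. Since $\Psi_0$ is odd, the $Y_i/\sigma$ become independent fair signs, which is the null model.

The conditional total variation cost of this replacement is at most $\frac32D^2\|\Gamma-\Gamma_0\|_{HS}$. To bound it, let $\partial_0$ be the identity, and define $B_j:\ell^2\to\mathbb L^2(\mu)$ for $0\le j\le D$ by
$$B_jz=\partial_j\sum_{\kappa_i\le\kappa}\sqrt{\kappa_i}\,z_i\Phi_i .$$
The covariance of $\partial_jG_0(x)$ and $\partial_lG_0(x')$ is the kernel of $B_jB_l^*$. Moreover,
$$\sum_l\|B_l\|_{HS}^2=\int\mathbb E|\mathbf J|^2d\mu\le2.$$
Averaging over the design,
$$\mathbb E\|\Gamma-\Gamma_0\|_{HS}^2\le n^2\sum_{j,l}\|B_jB_l^*\|_{HS}^2\le2n^2\sum_{j=0}^D\|B_j\|_{op}^2 .$$

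Clearly $\|B_0\|_{op}^2\le\kappa$. For $1\le j\le D$ we have $\partial_j=(T\lambda_j)^{-1/2}\partial/\partial\xi_j$, with $T\lambda_j\ge1$, and $i_j\le u_j^{-1}\log(1/\kappa_i)$. Lemma 6.2(a) gives
$$\|B_j\|_{op}^2\le\coth(u_j/2)\sup_{\kappa_i\le\kappa}(i_j+1)\kappa_i\le\kappa\coth(u_j/2)\Big(1+\frac{\log(1/\kappa)}{u_j}\Big).$$
Since $u_j\ge t/\lambda_1$, this is at most $\kappa(\log n)^C$. Hence $\mathbb E\|\Gamma-\Gamma_0\|_{HS}^2\le n^{-\delta+o(1)}$, and the total variation distance between the mixture and the null model tends to zero.

It follows that $\liminf\mathcal E_n(\tau)\ge1-25\delta$. Let $\delta\to0$. ∎

## 7. Conclusions and perspectives

For Gaussian covariates and quadratic loss, these results carry the programme of explicit constants in [5] over to integrated errors and specification tests, at the minimax level. For real responses and the designs considered here, they replace the orders of magnitude of [2,11] by exact asymptotics.

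Some of the ideas come from quantum information theory. The function $s$ is the entropy of a thermal state of the harmonic oscillator. The truncation defining $G_0$ is a form of Schumacher's typical subspace [15].

Three questions remain open:

- whether the lower bound $(\mathbb E|W|^q)^{1/q}$ is sharp for some $q\neq2$;
- what replaces $S$ for non-Gaussian scores, or for the uniform norm on curves;
- how the constants change for the $\alpha$-mixing samples considered in [5].
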